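# WHAT RANDOM SAMPLING DOES IN SELF-PACED LEARNING: SHARP RATES FOR AN SVM RETRAINED ON ITS OWN EASY SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhao, Meng and Xu added a random sampling step to self-paced learning (SPL) so that the algorithm would agree with their generalization bound. We ask whether this step changes what is learned, and show that it can be responsible for all of the learning. We study a hard-margin SVM that is repeatedly retrained on the samples it already classifies correctly. The features are $d$-dimensional Gaussian, the labels carry arbitrary bounded noise, and one data set of size $n$ is reused throughout. Without sampling, uniform label noise confines the classifier forever to a vanishing neighborhood of its starting point. If $m$ easy samples are drawn in each round, with $d\lesssim m\lesssim n/\ln(n/d)$, the target risk falls to exact order $d/m$ in $O(m/d)$ rounds, and this number of rounds cannot be improved in general. Doubling $m$ in stages attains the minimax rate $d/n$ with no logarithmic factor.

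*Mathematics Subject Classification.* Primary: 68Q32, 68T05; Secondary: 60D05.

*Key words and phrases.* Self-paced learning, random sampling, support vector machine, Massart noise, learning theory.

## 1. Introduction.

Curriculum learning [2] and self-paced learning (SPL) [15] train a model on easy samples before hard ones. Gong, Zhao, Meng and Xu [8] explained their success on noisy data through the decomposition

$$P_{\rm train}=\alpha P_{\rm target}+(1-\alpha)E, \tag{1}$$

where $E$ collects the errors of the annotators. Their risk bound concerns random draws from a pace distribution, whereas SPL weights a fixed data set deterministically. They therefore proposed SPL with random sampling (RS-SPL), which draws $m$ samples according to the self-paced weights and retrains on those.

In [8], the deterministic objective is the expectation of the sampled one, which suggests that sampling only adds variance. Does the sampling step do any learning of its own, and how should $m$ be chosen?

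We answer these questions for the 0-1 loss and the hard-margin linear SVM. The features are Gaussian, $\alpha>1/2$, and $E$ labels them arbitrarily. There are three contributions.

First, we determine the speed and the accuracy of RS-SPL up to constants depending on $\alpha$. If round $t$ draws $m_t$ samples, progress is measured by

$$\tau=\sum_{t=1}^T \frac d{m_t}. \tag{2}$$

Once $\tau$ exceeds a constant, the algorithm is near the target, even from a start that is worse than guessing. For a constant sample size $m$, its risk is then bounded above and below by multiples of $d/m$ (Theorem 4.12).

Second, a doubling schedule reaches risk $O(d/n)$ with $O(\ln^2(n/d))$ calls to the SVM (Theorem 4.13). This rate is optimal even for clean labels. It contains no counterpart of the deviation term in [8, Theorem 4.6], which does not decrease with the sample size.

Third, sampling is necessary. Under uniform label noise, the expected improvement of RS-SPL is $O(\tau)$. The same algorithm without sampling changes its risk by only $O((d/n)\ln(n/d))$, however long it runs (Theorem 5.1).

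Section 2 discusses earlier work and Section 3 describes the mechanism informally. Section 4 proves the convergence results. Section 5 treats deterministic SPL and the choice of schedule, and Section 6 concludes.

## 2. Related work.

Meng, Zhao and Jiang [20] identified deterministic SPL as majorization-minimization of a nonconvex objective, and Ma et al. [18] studied its convergence to critical points. These results do not locate the limit relative to the target. Shen and Sanghavi [21] proved recovery guarantees for iterative trimmed loss minimization in generalized linear regression. Resampling from the current inliers is also used as a heuristic in locally optimized RANSAC [4].

The closest work concerns retraining. Das et al. [5] call training on the correctly classified samples *consensus-based retraining*. They evaluate it experimentally, and their theorem concerns one round of retraining an averaging classifier on its predicted labels. Javanmard et al. [13] analyze a fixed number of rounds of a message-passing variant in a proportional limit. Both analyses assume uniform label flips, and neither subsamples. Our results are nonasymptotic, allow the noise to depend on the features, and follow the SVM through a growing number of rounds.

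Our noise model is Massart noise [19]. Halfspaces can be learned efficiently in this model by localization [1], perceptron-type updates [22, 23], nonconvex stochastic gradient descent [7] and Langevin dynamics [24]. The best sample bounds we know for efficient learners are of order $d/\varepsilon$ times logarithmic factors, where $\varepsilon$ is the target risk. Theorem 4.13 removes those factors at fixed noise level and confidence. The earlier bounds in [22, 23] depend much better on $\alpha$, and [7, 23] allow more general features.

The proofs use the convex hull description of the SVM [3], a spreading property of Kashin type [14] obtained from Gordon's inequality [9], Hoeffding's blocking argument [12], and exponential drift estimates in the manner of Hajek [10].

## 3. An informal picture of the sampling step.

A classifier that fits all of its easy samples can only enlarge the easy set. When noise fills the margin, these samples press against the decision boundary from both sides and hold it in place. More data hold it more tightly.

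Subsampling reopens the margin, and does so unevenly. Consider a threshold on the line that predicts $+1$ to its right. Let $p_+$ and $p_-$ be the densities of easy samples immediately to its right and left. Among $m$ draws, the nearest samples lie at mean distances of about $1/(mp_+)$ and $1/(mp_-)$. The SVM chooses their midpoint, so the threshold moves on average by about

$$\frac1{2m}\Big(\frac1{p_+}-\frac1{p_-}\Big).$$

If the threshold lies too far right, then $p_+>p_-$ and the move is to the left. This drift is a finite-sample effect, and it disappears as $m\to\infty$.

In high dimension the noise can push the solution in many irrelevant directions. We handle this by deleting the coordinate that points toward the target and solving the SVM without it. The resulting dual weights do not use the deleted coordinate, and their correlation with it determines which way the full SVM moves.

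## 4. RS-SPL learning theory.

### 4.1. Problem setting.

Under $P_{\rm target}$, let $x\sim N(0,I_d)$ and $y=\operatorname{sgn}(w^*\cdot x)$, where $w^*$ is a unit vector. The data are $n$ independent samples from the joint law (1). Here $\alpha>1/2$, and $E$ is any distribution whose $x$-marginal is $N(0,I_d)$. Equivalently, each label is flipped with a probability that depends arbitrarily on $x$ and is at most $1-\alpha$.

For a unit vector $w$, let $\theta(w)$ be its angle to $w^*$. Its target risk is $\mathcal R(w)=\theta(w)/\pi$.

Put $z_i=y_ix_i$ and $\beta=2\alpha-1$. Let $\phi$ denote the standard Gaussian density. The law $\mu$ of $z_i$ has density $f\phi$, where $f(z)=\mathbb P(y=1\mid x=z)+\mathbb P(y=-1\mid x=-z)$. Thus

$$1+\beta\le f\le2\ \text{ on }\{w^*\cdot z>0\},\qquad 0\le f\le1-\beta\ \text{ on }\{w^*\cdot z<0\}. \tag{3}$$

For a finite set $S$ with $0\notin\operatorname{conv}S$, let $\mathrm{SVM}(S)$ be the unit vector $v$ maximizing the margin $\min_{z\in S}v\cdot z$. If $p$ is the point of $\operatorname{conv}S$ nearest to $0$, then $\mathrm{SVM}(S)=p/\|p\|$ and the margin is $\|p\|$. Moreover, $p$ is a convex combination of points attaining the margin (see [3]). We identify sets of indices with the corresponding sets of points.

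With the 0-1 loss and any pace $0<\lambda\le1$, the weights of [8, Section 5.3] equal $1$ on correctly classified samples and $0$ on the others. The iteration of RS-SPL then takes the following form.

**Algorithm 1 (RS-SPL).** The input is a unit vector $w_0$ and sample sizes $m_1,\dots,m_T$. For $t=1,\dots,T$:

1. Form the easy set $\{z_i:w_{t-1}\cdot z_i>0\}$.
2. Draw $m_t$ points from it uniformly with replacement.
3. Let $w_t$ be the SVM of the drawn points.

*Deterministic SPL* trains on the whole easy set instead. In either algorithm, the classifier is left unchanged if the easy set is empty.

Below, $c,C$ are positive absolute constants, and $K$ is a sufficiently large constant depending only on $\alpha$. Their values may change between occurrences. For a round of size $m$, put

$$\rho=C_0d/m,\qquad \epsilon=c_0\beta,\qquad \sigma=\epsilon^3/40,\qquad s=\sigma\rho,\qquad M=64m.$$

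The large absolute constant $C_0$ is chosen first. The constants $C_1,C_2$ below depend only on $C_0$, and the small absolute constant $c_0$ is chosen last. In the lemmas involving these parameters we assume $d\ge K$, $\rho\le\pi/8$ and $n\ge M$.

### 4.2. The geometry of one round.

The first lemma determines the direction in which the SVM moves.

**Lemma 4.1.** *Let $0\notin\operatorname{conv}S$, let $\nu$ be a unit vector, and let $\Pi$ be the projection onto $\nu^\perp$. Suppose that the probability vector $a$ on $S$ minimizes $\|\Pi\sum_i a_iz_i\|$. If $\sum_i a_i\,\nu\cdot z_i>0$, then $\nu\cdot\mathrm{SVM}(S)\ge0$.*

*Proof.* Let $p'=\sum_i a_iz_i$, and let $p$ be the point of $\operatorname{conv}S$ nearest to $0$. If $\nu\cdot p<0$, the segment $[p,p']$ contains a point $p''\in\nu^\perp$. Then $\|p''\|\le\max\{\|\Pi p\|,\|\Pi p'\|\}=\|\Pi p\|<\|p\|$, a contradiction. □

For $\theta=\theta(w)\le3\pi/4$, define the unit vector $\nu(w)\perp w$ by $w^*=\cos\theta\,w+\sin\theta\,\nu(w)$. Choose it arbitrarily if $w=w^*$. In the plane spanned by $w$ and $\nu(w)$, measure polar angles from $w$ toward $\nu(w)$.

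**Definition 4.2.** Let $0<r\le\pi/8$. Consider two open triangles in this plane, each with one vertex at $0$ and two vertices of norm $1/2$. The polar angles of these vertices are $\pi/2-r$ and $\pi/2$ for the first triangle, and $\theta-\pi/2$ and $\theta-\pi/2+r$ for the second. Let $D^+(w,r)$ and $D^-(w,r)$ consist of the points of $\mathbb R^d$ that project into the respective triangles. For a unit vector $\xi$ orthogonal to the plane, set

$$D^\pm(w,r,\xi)=D^\pm(w,r)\cap\{\xi\cdot z\le-1\}.$$

A set is *$r$-rich for $w$* if it meets all the sets $D^\pm(w,r,\xi)$.

On both $D^\pm(w,r)$ we have $w\cdot z>0$ and $0<w^*\cdot z\le(\theta+r)/2$. In addition, $w\cdot z\le r/2$ on $D^+$ and $w^*\cdot z\le r/2$ on $D^-$. By (3),

$$cr\le\mu(D^\pm(w,r,\xi))\le\mu(D^\pm(w,r))\le Cr. \tag{4}$$

**Lemma 4.3.** *Let $S$ be $r$-rich for $w$, and let the unit vector $v$ satisfy $v\cdot z>0$ on $S$.*

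*(a) We have $\theta(v)\le\theta+2r$.*

*(b) Suppose $r=\rho$ and $\theta\ge5\rho/\sigma$. Let $u'$ be the unit vector in the plane at polar angle $2s$, and let $u$ be a unit vector with $\|u-u'\|\le s/200$. If $v\cdot\nu(u)\ge0$, then $\theta(v)\le\theta-s/2$.*

*(c) If $r=\rho$ and $\theta(v)\le s$, then $\min_{z\in S}v\cdot z\le\rho$.*

*Proof.* Write $v=\cos\psi\,v_0+\sin\psi\,\xi$ with $0\le\psi\le\pi/2$. Here $v_0$ is a unit vector in the plane at polar angle $\varphi$, and $\xi$ is a unit normal to the plane. Choose $z^\pm\in S\cap D^\pm(w,r,\xi)$, and let $\zeta^\pm$ be the polar angles of their projections. From $v\cdot z^\pm>0$ we obtain

$$0\le\tan\psi<\tfrac12\cos(\zeta^\pm-\varphi).$$

Since $0\le\zeta^+-\zeta^-<\pi$, we may take $\varphi\in(\zeta^+-\pi/2,\zeta^-+\pi/2)\subset(-r,\theta+r)$. The inequality for $\zeta^+$ then gives $\psi\le(\varphi+r)/2$. The exponential map of the sphere at $v_0$ is 1-Lipschitz, so

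$$\theta(v)\le\sqrt{(\theta-\varphi)^2+\psi^2}\le F(\varphi):=\sqrt{(\theta-\varphi)^2+(\varphi+r)^2/4}.$$

The function $F$ is convex, with $F(-r)=\theta+r$ and $F(\theta+r)\le\theta/2+2r$. This proves (a).

For (b), we use $\sin x\ge0.3x$ on $[0,3\pi/4]$, which gives $\sin\theta(u')\ge\theta/4$. The vector $\nu(u)$ is the normalization of $w^*-(w^*\cdot u)u$. Hence

$$\|\nu(u)-\nu(u')\|\le\frac{4\|u-u'\|}{\sin\theta(u')}\le\frac{16\|u-u'\|}{\theta}.$$

Also $\|v-u'\|\le3\theta$ by (a). Therefore

$$v\cdot\nu(u')=v\cdot\nu(u)+(v-u')\cdot(\nu(u')-\nu(u))+(u-u')\cdot\nu(u)\ge-49\|u-u'\|\ge-s/4.$$

If $\varphi<s$, then $\psi\le\rho$ and $v\cdot\nu(u')=\cos\psi\sin(\varphi-2s)\le-\cos\rho\sin s\le-s/2$, which is impossible. Thus $s\le\varphi\le\theta+\rho$. Since $s\theta\ge5\rho^2$,

$$F(s)^2\le(\theta-s)^2+\rho^2\le(\theta-s/2)^2,\qquad F(\theta+\rho)\le\theta/2+2\rho\le\theta-s/2.$$

Convexity proves (b).

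For (c), let $\bar z$ be the projection of $z^-$ onto the plane. Then $v\cdot z^-\le v\cdot\bar z\le w^*\cdot\bar z+s/2\le\rho$. □

### 4.3. The direction and accuracy of one round.

We start from a localized form of a standard sampling theorem.

**Lemma 4.4.** *Let $P$ be a probability measure on $\mathbb R^d$, and let $\mathcal C$ be a family of intersections of at most four halfspaces. Suppose that every member has measure at least $p$, and that all members lie in a set $D$ with $P(D)\le Lp$, where $L\ge2$. If $Np\ge Cd\ln L$, then with probability at least $1-e^{-cNp}$ the empirical measure $P_N$ of $N$ independent draws satisfies*

$$P(A)/2\le P_N(A)\le2P(A)\qquad\text{for all }A\in\mathcal C.$$

*Proof.* The relative approximation theorem [16, 11] states the following for a class of VC dimension $V$. A sample of size at least $C(V\ln(2/p')+\ln(1/\delta))/p'$ estimates all measures that are at least $p'$ within relative error $1/4$, with probability at least $1-\delta$. Here $V\le Cd$.

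By Chernoff's bound, the number of draws in $D$ is within relative error $1/4$ of $NP(D)$, except with probability $2e^{-Np/48}$. Condition on that number and apply the theorem to $P(\cdot\mid D)$ with $p'=p/P(D)\ge1/L$. □

For the next three lemmas, fix a unit vector $u$ with $\theta(u)\le3\pi/4$ and a set $J$ of at most $M$ indices, both independent of the data. Decompose

$$z_i=h_iu+\eta_i\nu(u)+g_i,\qquad g_i\perp u,\nu(u).$$

For $\gamma\ge0$, put $\ell_i=\big||h_i|-\gamma\big|$ and

$$\mathcal B_\gamma=\Big\{B\subset J:\ \sum_{i\in B}\ell_i^2\le\epsilon^6\rho^2d\Big\}.$$

**Lemma 4.5.** *For fixed $\gamma$, the following hold with probability at least $1-Ce^{-\epsilon^2d}$.*

*(a) We have $|\mathcal B_\gamma|\le e^{C_1\epsilon^2d}$, and each member has at most $2C_1\epsilon^2d<d$ elements.*

*(b) A set $A\subset J$ belongs to $\mathcal B_\gamma$ whenever some unit vector $\xi\perp u$ satisfies $\ell_i\le4s(1+|\xi\cdot z_i|)$ for all $i\in A$.*

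*Proof.* Since $|h_i|=|u\cdot x_i|$, the $\ell_i$ are independent with densities at most $2$. A ball of radius $R$ in $\mathbb R^j$ has volume at most $(CR/\sqrt j)^j$. Using $M\rho=64C_0d$, we get

$$\mathbb E|\mathcal B_\gamma|\le1+\sum_{j\ge1}\Big(\frac{eM}j\Big)^j\Big(C\epsilon^3\rho\sqrt{d/j}\Big)^j\le\sum_{j\ge0}\Big(\frac{(C\epsilon^2d)^j}{j!}\Big)^{3/2}\le e^{C\epsilon^2d}.$$

Markov's inequality gives the first claim in (a). The family is closed under taking subsets, so $2^{|B|}\le|\mathcal B_\gamma|$ for each member $B$. This gives the second claim.

Let $z_i'=z_i-h_iu$. The vectors $y_iz_i'$ are standard Gaussian in $u^\perp$ and independent of the $\ell_i$. A Gaussian matrix with at most $d$ rows and $d$ columns has operator norm at most $4\sqrt d$, except with probability $e^{-2d}$ [6]. Changing the signs of rows preserves this norm. Given (a), all matrices $(z_i')_{i\in B}$ with $B\in\mathcal B_\gamma$ therefore have norm at most $4\sqrt d$, except with probability $e^{-d}$.

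The expected number of indices with $\|z_i'\|>4\sqrt d$ and $\ell_i\le4s(1+\|z_i'\|)$ is at most

$$8sM\,\mathbb E\big[(1+\|z_1'\|)\mathbf 1\{\|z_1'\|>4\sqrt d\}\big]\le Cd^{3/2}e^{-9d/4}\le Ce^{-d}.$$

Assume that there are no such indices. A minimal counterexample $A$ to (b) is a member of $\mathcal B_\gamma$ with one index added. Hence $|A|\le d$, and $(z_i')_{i\in A}$ has norm at most $8\sqrt d$. It follows that

$$\Big(\sum_{i\in A}\ell_i^2\Big)^{1/2}\le4s(\sqrt d+8\sqrt d)\le\epsilon^3\rho\sqrt d,$$

a contradiction. □

The next lemma will show that the dual weights are spread over order $d$ points.

**Lemma 4.6.** *With probability at least $1-Ce^{-cd}$, every probability vector $a$ on $J$ satisfying*

$$\Big\|\sum_i a_ig_i\Big\|\le1,\qquad \sum_i a_i|h_i|\le2\rho\big(1+\epsilon^3\sqrt d\,\|a\|\big) \tag{5}$$

*has Euclidean norm $\|a\|\le C_2/\sqrt d$, and hence $\sum_i a_i|h_i|\le4\rho$.*

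*Proof.* The sum $\sum_i e^{-|h_i|/\rho}$ has mean at most $M\rho$. By Chernoff's bound it is at most $128C_0d$, except with probability $e^{-d}$. Condition on values $|h_i|$ for which this holds. Put $\omega_i=1+|h_i|/\rho$ and

$$\mathcal T=\Big\{b\in\mathbb R^J:\ \|b\|=1,\ \sum_i\omega_i|b_i|\le c_1\sqrt d\Big\}.$$

For a standard Gaussian vector $X$, a number $A\ge1$ and $b\in\mathcal T$,

$$X\cdot b\le Ac_1\sqrt d+\Big(\sum_i(|X_i|-A\omega_i)_+^2\Big)^{1/2}.$$

Also $\mathbb E(|X_i|-A\omega_i)_+^2\le e^{-A^2\omega_i^2/2}\le e^{-A^2/2}e^{-|h_i|/\rho}$. Choosing $A$ large and then $c_1$ small gives $W:=\mathbb E\sup_{b\in\mathcal T}X\cdot b\le\sqrt d/4$.

Gordon's inequality [9] states that a standard Gaussian matrix $G$ with $d-2$ rows satisfies $\inf_{b\in\mathcal T}\|Gb\|\ge\sqrt{d-3}-W-x$, except with probability $e^{-x^2/2}$. Apply it to the columns $y_ig_i$ with $x=\sqrt d/8$. The set $\mathcal T$ is invariant under sign changes of coordinates, so $\|\sum_i b_ig_i\|\ge\sqrt d/2$ throughout $\mathcal T$.

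Suppose that (5) holds and $\|a\|>C_2/\sqrt d$. Then $b=a/\|a\|$ satisfies $\sum_i\omega_ib_i\le(3/C_2+2\epsilon^3)\sqrt d$ and $\|\sum_i b_ig_i\|\le\sqrt d/C_2$. This is a contradiction for large $C_2$ and small $c_0$. □

**Lemma 4.7.** *Suppose $\theta(u)>0$. Given all $(h_i,g_i)$, the $\eta_i$ are independent, and for $\kappa\ge0$,*

$$\ln\mathbb E[e^{-\kappa\eta_i}\mid h_i,g_i]\le-\kappa\big(\beta/3-C|h_i\cot\theta(u)|\big)+C\kappa^2.$$

*Proof.* Independence follows from that of the $z_i$. Put $b=|h_i\cot\theta(u)|$. The conditional density of $\eta_i$ is $f\phi/Z$, with $f$ restricted to a line. The first case of (3) holds above $-h_i\cot\theta(u)$, and the second holds below it. Writing $\bar\Phi$ for the Gaussian tail, we have $\bar\Phi(b)\le Z\le2$. Thus, conditionally,

$$\mathbb P(|\eta_i|>b+x)\le4\bar\Phi(b+x)/\bar\Phi(b)\le4e^{-x^2/2}\qquad(x\ge0).$$

If $b\ge1$, the logarithmic moment generating function is therefore at most $\kappa(b+C)+C\kappa^2$, which suffices. If $b<1$, then $\eta_i$ is sub-Gaussian with an absolute constant. Its conditional mean is

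$$\frac1Z\int\eta\,(f-1)\phi\,d\eta\ge\frac{\beta\sqrt{2/\pi}-2b}{Z}\ge\beta/3-Cb,$$

and the claim follows again. □

We now represent the sampling step by rejection. Take independent uniform indices $I_1,I_2,\dots$ in $\{1,\dots,n\}$, and accept the first $m$ terms with $w\cdot z_{I_j}>0$. Call $(z_{I_1},\dots,z_{I_M})$ the *pool*. It does not depend on $w$. We consider two events.

- $\mathcal E_u$: for some unit vector $w$ with $\|w-u\|\le3s$, the pool supplies $m$ accepted terms, and their SVM $v$ has $v\cdot\nu(u)<0$.
- $\mathcal E_*$: some subset $S$ of the pool with $0\notin\operatorname{conv}S$ has margin at most $\rho$ and $\theta(\mathrm{SVM}(S))\le s$.

**Lemma 4.8.** *If $4\rho/\sigma\le\theta(u)\le3\pi/4$, then $\mathbb P(\mathcal E_u)\le e^{-\epsilon^2d/2}$, jointly over the data and the indices.*

*Proof.* Let $J$ be the set of indices in the pool, and let $J_0$ be the set of indices among its first $m$ terms. Counting repetitions gives $\mathbb P(|J_0|<m/2)\le2^m(m/n)^{m/2}\le4^{-m}$. Fix indices with $|J_0|\ge m/2$.

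Apply Lemma 4.4 to the points of $J_0$ and the sets $D^+(u,\rho,\xi)\subset D^+(u,\rho)$. By (4), if $C_0$ is large, the following holds except with probability $e^{-d}$:

$$\text{for every unit }\xi\perp u,\nu(u),\text{ at least }d\text{ indices }i\in J_0\text{ have }0<h_i\le\rho\text{ and }\xi\cdot g_i\le-1. \tag{6}$$

Property (6), Lemma 4.5(a) with $\gamma=0$, and the conclusion of Lemma 4.6 depend only on the $(h_i,g_i)$. Condition on values for which all three hold.

For $B\in\mathcal B_0$, let $S_B$ consist of the indices in the first $m$ pool terms that lie in $\{i:h_i>0\}\triangle B$. Ignore $B$ if there are fewer than $m$ such terms. Let $a=a^B$ minimize $\|\sum_i a_i(h_iu+g_i)\|$ among probability vectors on $S_B$, taking the minimizer of least norm. It is determined by the quantities on which we have conditioned.

The set $S_B$ contains every $i\in J_0\setminus B$ with $h_i>0$, and $|B|<d$. By (6) and separation, $0$ lies in the convex hull of $\{g_i:i\in S_B,\ 0<h_i\le\rho\}$. The minimum defining $a$ is therefore at most $\rho$. In particular,

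$$\Big\|\sum_i a_ig_i\Big\|\le\rho,\qquad \sum_i a_ih_i\le\rho.$$

Within $S_B$, negative $h_i$ occur only in $B$. By Cauchy–Schwarz, $\sum_i a_i|h_i|\le\rho+2\epsilon^3\rho\sqrt d\,\|a\|$. Lemma 4.6 now gives $\|a\|\le C_2/\sqrt d$ and $\sum_i a_i|h_i|\le4\rho$.

Since $|\cot\theta(u)|\le\sigma/\rho$, Lemma 4.7 bounds the conditional probability that $\sum_i a_i\eta_i\le0$ by

$$\inf_{\kappa\ge0}\exp\big(-\kappa(\beta/3-4C\sigma)+C\kappa^2C_2^2/d\big)\le e^{-c\beta^2d}.$$

For small $c_0$, a union bound shows that $\sum_i a_i^B\eta_i>0$ for all $B\in\mathcal B_0$, except with probability $e^{-\epsilon^2d}$. Lemma 4.1 then gives $\nu(u)\cdot\mathrm{SVM}(S_B)\ge0$ for all these $B$.

Finally, let $\|w-u\|\le3s$. Write $w=\cos\psi\,u+\sin\psi\,\xi$, with a unit vector $\xi\perp u$ and $0\le\tan\psi\le4s$. Let $B_w$ contain the indices in $J$ for which exactly one of $w\cdot z_i$ and $h_i$ is positive. On $B_w$ we have $|h_i|\le4s|\xi\cdot z_i|$. Outside the exceptional event of Lemma 4.5, every $B_w$ belongs to $\mathcal B_0$, and the set accepted by $w$ is $S_{B_w}$.

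Adding the exceptional probabilities gives $\mathbb P(\mathcal E_u)\le Ce^{-\epsilon^2d}$, which suffices because $d\ge K$. □

**Lemma 4.9.** *We have $\mathbb P(\mathcal E_*)\le e^{-\epsilon^2d/2}$.*

*Proof.* Fix the indices of the pool and take $u=w^*$. Apply Lemma 4.6, and apply Lemma 4.5 for every $\gamma\in s\mathbb Z\cap[0,2\rho]$. The total exceptional probability is at most $Ke^{-\epsilon^2d}$.

Suppose that their conclusions hold and that $S$ witnesses $\mathcal E_*$, with SVM $v$ and margin $\gamma_0$. Write $\gamma_0v=\sum_i a_iz_i$, where $a$ is a probability vector and $v\cdot z_i=\gamma_0$ on its support $A$. Write $v=\cos\psi\,w^*+\sin\psi\,\xi$ with $0\le\psi\le s$. On $A$,

$$h_i=\gamma_0/\cos\psi-\tan\psi\;\xi\cdot z_i.$$

Choose a grid point $\gamma$ within $s$ of $\gamma_0/\cos\psi$. Lemma 4.5 gives $A\in\mathcal B_\gamma$ and $|A|\le2C_1\epsilon^2d$.

Moreover, $\|\sum_i a_ig_i\|\le\gamma_0\le1$ and $\sum_i a_i|h_i|\le\gamma+\epsilon^3\rho\sqrt d\,\|a\|$, so (5) holds. Thus $1\le|A|\,\|a\|^2\le2C_1C_2^2\epsilon^2$, which is false for small $c_0$. □

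The iterates depend on the data, so we need these estimates for all $u$ at once. Hoeffding's blocking argument supplies the required concentration.

**Lemma 4.10.** *Let $\mathcal E$ be an event determined by the pool, with $\mathbb P(\mathcal E)\le e^{-\kappa}$ for some $\kappa>0$. Its conditional probability $p$ given the data satisfies $\mathbb P(p>x)\le(2e^{-\kappa x})^{\lfloor n/M\rfloor}$.*

*Proof.* Put $N=\lfloor n/M\rfloor$. Draw $N$ independent index sequences of length $M$, and retain only their patterns of repetition. Take $N$ disjoint blocks of length $M$ from a uniformly random ordering of $\{1,\dots,n\}$. Fill the $j$th pattern with the initial entries of the $j$th block.

Each resulting sequence is uniform, so the corresponding indicator $Y_j$ of $\mathcal E$ has conditional mean $p$ given the data. The sequences use disjoint data, so the $Y_j$ are unconditionally independent. By Jensen's inequality, $\mathbb Ee^{\kappa Np}\le\mathbb Ee^{\kappa\sum_jY_j}\le2^N$. Markov's inequality finishes the proof. □

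### 4.4. Convergence of RS-SPL.

**Proposition 4.11.** *Let $d\ge K$, $K\rho\le\Theta\le3\pi/4$ and $n\ge Km\ln(\Theta/\rho)$. With probability at least $1-e^{-nd/(Km)}$ over the data, the following hold for every $w$ with $\theta=\theta(w)\le\Theta$. If $\theta'$ is the angle after one round of size $m$, then, over the sampling step,*

*(a) $\mathbb P(\theta'>\theta+2r)\le e^{-dr/\rho}$ for $\rho\le r\le\Theta/6$;*

*(b) $\mathbb P(\theta'>\theta-s/2)\le\sigma/100$ if $\theta\ge5\rho/\sigma$;*

*(c) $\mathbb P(\theta'\le s)\le\sigma/100$.*

*Proof.* For $\theta(w)\le\Theta$ and $\rho\le r\le\Theta/6$, all sets in (4) lie in the band $\{0<w^*\cdot z<\Theta\}$, whose $\mu$-measure is at most $\Theta$. By Lemma 4.4, their empirical measures lie between $cr$ and $Cr$, except with probability $e^{-cn\rho}$.

Also $\mu(w\cdot z>0)\ge(\pi-\theta)/(2\pi)\ge1/8$. By the same lemma, all these $w$ have at least $n/16$ easy samples, except with probability $e^{-cn}$.

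For such data, (4) holds with new absolute constants for the uniform distribution on the easy set. Apply Lemma 4.4 to this distribution, with $D=D^\pm(w,r)$. For large $C_0$, the drawn set is $r$-rich except with probability $2e^{-cmr}\le e^{-dr/\rho}$. Lemma 4.3(a) proves (a). Chernoff's bound also shows that the pool supplies $m$ accepted terms, except with probability $e^{-m}$.

Take an $(s/200)$-net $\mathcal N$ inside $\{u:4\rho/\sigma\le\theta(u)\le\Theta\}$, with $|\mathcal N|\le(1+400\Theta/s)^d$. By Lemmas 4.8–4.10, the event $\mathcal E_*$ and all $\mathcal E_u$ with $u\in\mathcal N$ have conditional probability at most $\sigma/200$, except on a set of data of probability

$$(|\mathcal N|+1)\big(2e^{-\epsilon^2\sigma d/400}\big)^{\lfloor n/M\rfloor}.$$

Under the assumptions on $d$ and $n$, this and the two earlier exceptional probabilities for the data sum to at most $e^{-nd/(Km)}$.

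For (b), choose $u\in\mathcal N$ within $s/200$ of the point $u'$ in Lemma 4.3(b). Then $\|w-u\|\le3s$. That lemma gives $\theta'\le\theta-s/2$ unless the pool is too short, the drawn set is not $\rho$-rich, or $\mathcal E_u$ occurs. These events have total probability at most $e^{-m}+e^{-d}+\sigma/200\le\sigma/100$. Part (c) follows in the same way from Lemma 4.3(c) and $\mathcal E_*$. □

We can now state the main results.

**Theorem 4.12.** *Let $d\ge K$ and $n\ge Kd$. With probability at least $1-(d/n)^d$ over the data, the following holds for every $w_0$ with $\mathcal R(w_0)\le2/3$ and every schedule satisfying*

$$Kd\le m_t\le\frac n{K\ln(n/d)}.$$

*Put $m=\min_tm_t$ and define $\tau$ by (2). If $K\le\tau\le e^{cm/d}$, then*

$$\frac d{Km_T}\le\mathbb E\,\mathcal R(w_T)\le\frac{Kd}m,$$

*where the expectation is over the sampling steps.*

*Proof.* We first derive an estimate for general $\Theta$. Assume that the hypotheses and conclusions of Proposition 4.11 hold for every $m_t$, and that $\theta(w_0)\le8\Theta/9$. Write

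$$\theta_t=\theta(w_t),\qquad\rho_t=C_0d/m_t,\qquad\bar\rho=\max_t\rho_t,\qquad\chi_t=\rho_t/\bar\rho,\qquad\Lambda=\sum_t\chi_t.$$

Let $G_t$ be the event that $\theta_j\le\Theta$ and $\theta_j-\theta_{j-1}\le\Theta/3$ for all $1\le j\le t$. Condition on a history in $G_{t-1}$, and put $X=\min\{\theta_t-\theta_{t-1},\Theta/3\}/\rho_t$.

Proposition 4.11(a) gives $\mathbb P(X>x)\le e^{-dx/2}$ for $x\ge2$. Hence $\mathbb E[e^X\mathbf 1\{X>2\}]\le2e^{2-d}$ and $\mathbb Ee^X\le8$. If $\theta_{t-1}\ge5\rho_t/\sigma$, part (b) improves this to

$$\mathbb Ee^X\le e^{-\sigma/2}+e^2\sigma/100+2e^{2-d}\le e^{-\sigma/4}.$$

In this case Jensen's inequality gives $\mathbb Ee^{\chi_tX}\le e^{-\sigma\chi_t/4}$. Otherwise $e^{\theta_{t-1}/\bar\rho}\le e^{5/\sigma}$ and $\mathbb Ee^{\chi_tX}\le8^{\chi_t}\le e^{-\sigma\chi_t/4}+8\chi_t$.

Let $U_t=\mathbb E[e^{\theta_t/\bar\rho}\mathbf 1_{G_t}]$. Let $p_t$ be the probability that $G_{t-1}$ holds, $\theta_t-\theta_{t-1}\le\Theta/3$ and $\theta_t>\Theta$. We have shown that

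$$U_t+p_te^{\Theta/\bar\rho}\le e^{-\sigma\chi_t/4}U_{t-1}+8e^{5/\sigma}\chi_t. \tag{7}$$

Summing (7) gives $\sum_tp_t\le e^{-\Theta/\bar\rho}(U_0+K\Lambda)$. On $G_{t-1}$, a jump larger than $\Theta/3$ has probability at most $e^{-d\Theta/(6\rho_t)}\le\chi_te^{-d\Theta/(6\bar\rho)}$.

The last term of (7) is at most $K(1-e^{-\sigma\chi_t/4})$, so iteration also gives $U_T\le e^{-\sigma\Lambda/4}U_0+K$. Consequently, whenever $\sum_t\rho_t\ge4\Theta/\sigma$,

$$\mathbb P(G_T^c)\le K\Lambda e^{-\Theta/(9\bar\rho)},\qquad\mathbb E[e^{\theta_T/\bar\rho}\mathbf 1_{G_T}]\le K. \tag{8}$$

Now take $\Theta=3\pi/4$. A union bound over the at most $n$ admissible sample sizes makes Proposition 4.11 hold for all of them, with probability at least $1-(d/n)^d$. We have $\sum_t\rho_t=C_0\tau$ and $\Lambda=\tau m/d$. With $c=\pi/(24C_0)$, the assumptions and (8) imply $\mathbb P(G_T^c)\le d/m\le1/2$.

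Thus $\mathbb E\theta_T\le K\bar\rho+\pi d/m$, which is the upper bound. Also $\mathbb P(\theta_{T-1}\le\Theta)\ge1/2$, so Proposition 4.11(c) gives $\mathbb E\theta_T\ge\sigma\rho_T/4$. □

The starting point may depend on the data, and one of $w_0,-w_0$ is always admissible. The logarithm in the restriction on $m_t$ pays for uniformity over a large part of the sphere. It can be removed by using large samples only after the iterate is close to the target.

**Theorem 4.13.** *Let $n\ge d\ge K$ and $0<\delta<1$. There are a constant $K_\delta$, depending only on $\alpha$ and $\delta$, and a schedule, depending only on $n,d,\alpha,\delta$, such that*

$$T\le K_\delta\ln^2(en/d),\qquad\sum_tm_t\le K_\delta n,$$

*and the following holds. For any possibly data-dependent $w_0$ with $\mathcal R(w_0)\le2/3$, with probability at least $1-\delta$,*

$$\mathcal R(w_T)\le K_\delta\,\frac dn.$$

*Proof.* For a large constant $A=A(\alpha,\delta)$ and $j\ge0$, put

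$$m^{(j)}=\lfloor2^{-j}n/A\rfloor,\qquad\rho^{(j)}=C_0d/m^{(j)},\qquad b_j=A(j+1).$$

The claim is trivial if $n<A$ or $9b_0\rho^{(0)}\ge3\pi/4$. Otherwise let $j^*\ge1$ be the first index with $9b_j\rho^{(j)}\ge3\pi/4$. For $j\le j^*$, set $\Theta_j=\min\{9b_j\rho^{(j)},3\pi/4\}$. For $j<j^*$ we have $b_{j+1}\rho^{(j+1)}\le6b_j\rho^{(j)}$. It follows that

$$b_j\le\Theta_j/\rho^{(j)}\le9b_j\qquad(j\le j^*).$$

Run stages $j=j^*,j^*-1,\dots,0$. Stage $j$ consists of $\lceil4\Theta_j/(\sigma\rho^{(j)})\rceil\le Kb_j$ rounds of size $m^{(j)}$. Since $j^*\le C\ln(en/d)$, the bounds on $T$ and $\sum_tm_t$ follow.

For large $A$, we have $n/m^{(j)}\ge2^jA\ge K\ln(9b_j)$ for every $j$. Proposition 4.11 therefore applies to stage $j$, with exceptional probability at most $e^{-2^jA/K}$.

Call stage $j$ successful if it ends at an angle at most $b_j\rho^{(j)}$. The first stage starts at an angle at most $2\pi/3=8\Theta_{j^*}/9$. If stage $j+1$ succeeds, stage $j$ starts at an angle at most $6b_j\rho^{(j)}\le8\Theta_j/9$. By (8) and Markov's inequality, it then fails with probability at most $Kb_je^{-b_j/9}$. The total failure probability is at most

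$$\sum_{j\ge0}\big(e^{-2^jA/K}+Kb_je^{-b_j/9}\big),$$

which is below $\delta$ for large $A$. If all stages succeed, the final angle is at most $b_0\rho^{(0)}\le2C_0A^2d/n$. □

Long [17] proved that order $d/\varepsilon$ samples are necessary to learn homogeneous halfspaces to error $\varepsilon$ under the uniform distribution on the sphere, even without noise. Our model contains that problem, by taking $E=P_{\rm target}$. The rate in Theorem 4.13 is therefore minimax optimal in $d$ and $n$.

## 5. SPL insight: Why the sampling step is needed.

### 5.1. Deterministic SPL revisited.

The next result uses only the fact that the SVM classifies its own training set correctly. It therefore holds for every homogeneous linear learner with that property.

**Theorem 5.1.** *Suppose that $1/2<\alpha<1$ and that each label is flipped with probability exactly $1-\alpha$. Let $d\ge2$ and $n\ge Kd$. With probability at least $1-(d/n)^d$ over the data, the following hold for every $w_0$.*

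*(a) Deterministic SPL satisfies*

$$\sup_{t\ge0}|\mathcal R(w_t)-\mathcal R(w_0)|\le K\frac dn\ln\frac nd.$$

*(b) For every schedule with $m_t\le n/\ln(n/d)$, RS-SPL satisfies*

$$\mathbb E\,\mathcal R(w_T)\ge\mathcal R(w_0)-K\tau.$$

*Proof.* For orthogonal unit vectors $w,\xi$ and $0<r\le1$, put

$$H(w,r)=\{0<w\cdot z<r\},\qquad H(w,r,\xi)=H(w,r)\cap\{\xi\cdot z\le-1\}.$$

Now $f\ge1-\beta>0$ almost everywhere, so these sets have $\mu$-measure between $r/K$ and $r$.

Suppose that a unit vector $v$ is correct on a set meeting every $H(w,r,\xi)$. Write $v=\cos\psi\,w+\sin\psi\,\xi$ with $0\le\psi\le\pi$, and choose $z\in H(w,r,\xi)$ from that set. Then $0<\cos\psi\,(w\cdot z)-\sin\psi$, so $\psi<\pi/2$ and

$$\angle(v,w)=\psi\le\tan\psi<r. \tag{9}$$

Let $r_0=K_1(d/n)\ln(n/d)$, with $K_1$ large and depending only on $\alpha$. Since $n\ge Kd$, we may assume $r_0\le1$. Apply Lemma 4.4, with $D=\mathbb R^d$, to all the sets above with $r\ge r_0$ and to all homogeneous halfspaces. With probability at least $1-(d/n)^d$, their empirical measures are within a factor of two of their $\mu$-measures.

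In deterministic SPL the easy sets are increasing. Every $w_t$ is therefore correct on the easy set of $w_0$, which meets every $H(w_0,r_0,\xi)$. Thus (9) proves (a).

For (b), apply Lemma 4.4 to the uniform distribution on the easy set of $w_{t-1}$, with $D=H(w_{t-1},r)$. Together with (9), it gives

$$\mathbb P\big(\angle(w_t,w_{t-1})>r\big)\le e^{-m_tr/K}\qquad(Kd/m_t\le r\le1).$$

These radii are at least $r_0$ by the restriction on $m_t$. Integrating, and bounding larger angles by $\pi$, yields $\mathbb E\angle(w_t,w_{t-1})\le Kd/m_t$. This bound is trivial if the range of radii is empty. Summing over $t$ proves (b). □

### 5.2. Choosing the schedule.

Consider uniform noise and a start with risk $1/2$. As $n/d\to\infty$, deterministic SPL stays at risk $1/2-o(1)$ forever. On the same data, RS-SPL with the doubling schedule reaches risk $O(d/n)$.

For a constant size $m$ in the range of Theorem 4.12, the two bounds on speed match. Order $m/d$ rounds are necessary to reduce the expected risk to $1/4$, and order $m/d$ rounds suffice to reduce it to order $d/m$. Thus $d/m$ acts as a learning rate: it sets both the speed and the residual error.

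The original algorithm in [8] increases the sample size by a fixed amount $k\ge1$, so that $m_t=m_1+k(t-1)$. Comparison with an integral gives

$$\frac dk\ln\frac{m_T}{m_1}\le\tau\le\frac d{m_1}+\frac dk\ln\frac{m_T}{m_1}.$$

Within the range of Theorem 4.12, the critical increment therefore has order $d\ln(m_T/m_1)$. A sufficiently small multiple of this value brings the expected risk down to $O(d/m_1)$. Under uniform noise, a sufficiently large multiple leaves it close to its initial value.

## 6. Conclusion.

For a hard-margin SVM trained on its own easy samples, random sampling can make the difference between no progress and minimax optimal learning. A round of size $m$ moves the classifier toward the target at a speed of order $d/m$, until the risk is itself of that order.

The analysis assumes Gaussian features, homogeneous classifiers, the 0-1 loss at paces $\lambda\le1$, and a dimension above a constant depending on $\alpha$. We have not optimized the dependence on $\alpha$. It remains open whether the same rates hold for log-concave features, and how the effect of sampling combines with a soft margin, to which Theorem 5.1 does not apply.
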